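# Efficient Dynamic Mechanisms with Interdependent Valuations and Partial Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With interdependent valuations, efficiency can be implemented if every agent observes and reports her realized valuation. We ask how much less will do. In our infinite horizon model, agents have independent multidimensional signals that follow linear Markov processes with smooth shocks, and unrestricted private tastes that are redrawn every period. After each allocation they observe linear, possibly noisy, feedback whose content depends on the allocation. Payments may depend on the whole history, but must grow more slowly than the rate of interest. We give a necessary and sufficient condition for the existence of an efficient, within period ex-post incentive compatible mechanism, and we determine exactly when the utilities of such mechanisms are unique. For scalar feedback in general position, enough different tasks, and signals with a single persistence parameter, there is a sharp threshold. Above it, one number per period about each agent supports exact efficiency for all smooth valuations, in any signal dimension. At or below it, the obstruction from the static problem returns.

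## 1 Introduction

Suppose a hospital repeatedly sends diagnostic work to outside vendors. Each vendor privately knows many things about its staff and equipment, and these affect the hospital, its patients and the other vendors. After a job the hospital learns a little, such as how much rework was needed. Most other consequences are never observed. What the hospital learns also depends on how the job was assigned. A vendor who has overstated one skill can therefore bid for assignments that test another.

The standard remedy for interdependent valuations asks every agent for the valuation she experienced, and pays each agent the sum of the others' reports. It cannot be used here, since most valuations are not observed. Assigning jobs at random would test every skill, but would sacrifice efficiency.

Time offers another route. If skills persist, a vendor who lied yesterday must keep today's report consistent with that lie, while also avoiding today's test. This can require a larger lie. If lies must grow in order to stay hidden, payments can deter them even though no single period reveals the vendor's type. We show that the rate of this growth determines what can be implemented.

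### 1.1 Prior work

Without feedback, efficiency and truthfulness are generically incompatible for multidimensional interdependent signals (Jehiel and Moldovanu, 2001). Mezzetti (2004) restores efficiency with a second stage in which all valuations are reported. Nath, Zoeter, Narahari and Dance (2015) carry this to Markov types with their mechanism MATRIX. It combines the dynamic pivot mechanism (Bergemann and Välimäki, 2010) with the consistency penalty of Nath and Zoeter (2013). He and Li (2016) also obtain dynamic efficiency from observed payoffs, building on Athey and Segal (2013).

Nath et al. leave two questions open. What are the minimal requirements for efficiency and truthfulness? And is there a characterization of the efficient mechanisms like that of Green and Laffont (1977)? For private values, such characterizations are also given by Holmström (1979) and, in dynamic settings, by Cavallo (2008) and Yoon (2020).

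Another line of work tests reports against informative signals (Crémer and McLean, 1988; Riordan and Sappington, 1988). Bergemann et al. (2024) use an estimator of the whole payoff-relevant state in a static model. Liu (2018) uses correlation between an agent's type and the other agents' later types. Noda (2019) is closest to our construction: he shows that an agent's own later reports can serve as evidence once they have themselves been verified. The main dynamic results of these papers are sufficient conditions. In our setting there need be no period in which a type can be verified, so backward induction has no starting point.

We also borrow some techniques. The duality between payments and undetectable deviations appears in Rahman (2012). Our necessity proof uses an envelope argument in the spirit of Pavan, Segal and Toikka (2014). The seminorms in Section 2 resemble the extremal norms used for switched linear systems (Barabanov, 1988).

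### 1.2 Contributions

We propose a mechanism named **T**ransfers from **R**olled-over **A**udits of **C**onsistency **E**rrors (TRACE). Table 1 places it in the literature.

| Feedback | Static | Dynamic |
|---|---|---|
| All valuations | Mezzetti (2004) | MATRIX; He and Li (2016) |
| Signals that identify types or the state | Riordan and Sappington (1988); Bergemann et al. (2024) | Liu (2018); Noda (2019) |
| Arbitrary linear, allocation dependent | | TRACE (this paper) |

*Table 1: Mechanisms classified by the feedback they use.*

All our results concern the model of Section 2: linear Markov signals, linear feedback, unrestricted tastes, and payments that grow more slowly than the rate of interest. Within this model we answer both questions of Nath et al.

- **Minimal requirements.** We identify a subspace of *fading lies*. An efficient truthful mechanism exists if and only if the other agents' total valuation, corrected by a potential, is insensitive to hidden lies that fade (Theorems 1 and 2). TRACE works whenever any mechanism does.
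- **Characterization.** We find the exact directions in which utilities are pinned down. When the feedback noise has a smooth density, we list all attainable initial utilities (Theorem 3).
- **A sharp threshold.** Suppose feedback is scalar and in general position, there are at least as many tasks as signal dimensions, and signals have persistence $\rho$. Then no lie fades above a critical $\rho^*\in(0,1)$, and every lie fades at or below it (Theorem 4). Above the threshold, two agents who each observe one number can support efficiency in a market of any size (Corollary 1).
- **The domain of MATRIX.** If unselected agents influence nobody, the feedback must determine the effect of each agent's signal on the others' total valuation. Utilities are then those of MATRIX, up to a term independent of the agent's own type (Theorem 5).

Section 2 presents the model. Section 3 contains the mechanism and the characterization. Section 4 determines which lies fade in two settings, and Section 5 concludes.

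## 2 Background and Model

The agents are $N=\{1,\dots,n\}$, the periods are $t=0,1,\dots$, and the discount factor is $\delta\in(0,1)$. In each period a public task $z$ is drawn from a finite set $Z$ with probabilities $q_z>0$, and an allocation is chosen from a finite set $A$.

The type of agent $i$ is $\theta_i=(s_i,x_i)$. Her *signal* $s_i$ lies in a bounded open ball $S_i\subset\mathbb R^{d_i}$ centered at the origin, and $S=\prod_iS_i$. Her *taste* $x_i$ may be any vector in $\mathbb R_+^A$. It is redrawn each period from a fixed distribution with finite mean. Utility is quasi-linear, and her valuation is
$$v_i(a,z,s)+x_i(a).$$
Each $v_i$ is *smooth* in $s$, by which we mean that it extends to a $C^\infty$ function on the whole Euclidean space.

**Linear Markov Signals, LMS.** Signals evolve as
$$s_{i,t+1}=\mu_{i,a_t}(s_{i,t})+\varepsilon_{i,t+1},$$
where $\mu_{i,a}$ is an affine map with linear part $R_{i,a}$. The shock $\varepsilon_i$ has mean zero and a smooth, compactly supported density $f_i$. We require $\mu_{i,a}(S_i)+\operatorname{supp}f_i\subseteq S_i$, which implies $\|R_{i,a}\|\le1$. For a bounded function $F$ on $Z\times S$, write
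$$P_aF(s)=\mathbb E[F(z_{t+1},s_{t+1})\mid s_t=s,\ a_t=a].$$
This function is smooth, since $s$ enters only through the densities.

**Partial Linear Feedback, PLF.** After the allocation, agent $j$ observes only
$$y_j=\sum_{k\in N}C_{jk}(a,z)s_k+\eta_j .$$
The vector $y_j$ may have any dimension, including zero. The noise $\eta=(\eta_j)_j$ is bounded, has mean zero, and may vanish. The second stage of MATRIX, for linear valuations, is the case $y_j=v_j(a,z,s)$.

Tasks, tastes, shocks and the noise vector are mutually independent and i.i.d. over time. We assume LMS and PLF throughout.

**Mechanisms.** In each period the agents first report types $\hat\theta_t$, and an allocation is chosen. They then report feedback $\hat y_t$, from a compact set containing all its possible values, and agent $i$ receives $p_{i,t}$. Allocations and payments are Borel functions of all tasks and reports so far. Let
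$$m_{i,t}=1+\sum_{\tau\le t}\sum_{j\ne i}|\hat x_{j,\tau}|.$$

**Definition 1 (Tempered).** A mechanism is *tempered* if there are $K$ and $\gamma<1$ such that $\delta^t|p_{i,t}|\le K\gamma^tm_{i,t}$ for all $i$, all $t$ and all reports.

Bounded payments are tempered, and so are payments of the Groves form. When the other agents are truthful, the condition makes discounted payments absolutely summable under every deviation. Below, $K$ denotes a constant that may change from line to line.

**Efficient Allocation, EFF.** Let $W(z,\theta)$ be the largest expected discounted sum of all valuations, and let $\overline W(z,s)$ be its average over tastes. Then
$$W(z,\theta)=\max_{a\in A}\Big\{\sum_{j}\big(v_j(a,z,s)+x_j(a)\big)+\delta P_a\overline W(s)\Big\}.\tag{1}$$
A mechanism is EFF if, after every history, it chooses a maximizer of (1) at the reported types.

**Definition 2 (w.p. EPIC and EPIR).** Let $U_i^H(z,\theta)$ be agent $i$'s expected discounted utility from truthful play after a history $H$ of tasks and reports. A mechanism is *within period ex-post incentive compatible* if, for all $i,H,z,\theta$, no strategy gives her more than $U_i^H(z,\theta)$ when the others are truthful from then on. It is *within period ex-post individually rational* if always $U_i^H\ge0$.

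**Fading lies.** Fix an agent $i$, and drop her index from $d,\mu,R,f$ and $m$. Let $w=\sum_{j\ne i}v_j$, and let $C(a,z)$ be the matrix obtained by stacking the $C_{ji}(a,z)$ for $j\neq i$. A *lie* is a vector $e=s_i-\hat s_i\in\mathbb R^d$. The others' feedback misses it exactly when $e\in\ker C(a,z)$.

For $\gamma\in(0,1)$, put $L^{(0)}(e)=|e|$ and
$$L^{(l+1)}_z(e)=\inf\Big\{|e_0|+\gamma\sum_{a}L^{(l)}(R_ae_a)\ :\ e=e_0+\sum_ae_a,\ e_a\in\ker C(a,z)\Big\},\qquad L^{(l+1)}=\sum_zq_zL_z^{(l+1)}.\tag{2}$$
Informally, a lie is split into pieces that are hidden under different allocations and carried into the next period. Any remainder $e_0$ is charged its length.

These functions are seminorms, and they decrease with $l$. Their limits $L_z$ and $L$ again satisfy (2), because infima commute. In particular,
$$L_z(e)\le|e|,\qquad L_z(e)\le\gamma L(R_ae)\quad\text{for }e\in\ker C(a,z).\tag{3}$$
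The subspace $\ker L$ shrinks as $\gamma$ increases, so it is constant for $\gamma$ near 1.

**Definition 3 (Fading lies).** Let $D=\bigcap_{\gamma<1}\ker L$ be the space of *fading lies*. Put
$$D(a,z)=\{e\in\ker C(a,z):R_ae\in D\},\qquad D(z)=\sum_aD(a,z).$$

Thus $D(a,z)$ consists of the lies that are hidden now and fade afterwards. These spaces depend on neither the valuations nor $\delta$.

We need a dual description of $D$. A *plan* for $b\in\mathbb R^d$ assigns vectors $g_k,\beta_k,b_{k+1}$, for $k\ge1$, to every sequence $z_1,a_1,z_2,a_2,\dots$. Here $g_k$ depends on the sequence only up to $z_k$, while $\beta_k$ and $b_{k+1}$ depend on it only up to $a_k$. With $b_1=b$, we require for some $K$ and $\gamma<1$ that
$$b_k=\sum_{z_k}q_{z_k}g_k,\qquad g_k=C(a_k,z_k)^{\top}\beta_k+R_{a_k}^{\top}b_{k+1},\qquad |g_k|\le K\gamma^k.\tag{4}$$
Taking $\beta_k$ of least norm gives $|\beta_k|\le K\gamma^k$ as well. A plan settles part of a linear claim on the signal against the current feedback, whichever allocation is chosen, and rolls the rest over.

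**Lemma 1.** *(i) $D\subseteq D(z)$ for every $z$. (ii) A vector $b$ has a plan if and only if $b\perp D$. In that case any $\gamma$ with $\ker L=D$ can be used in (4).*

*Proof.* Choose $\gamma$ with $\ker L=D$.

(i) On $\ker C(a,z)$, the seminorm $e\mapsto L(R_ae)$ has kernel $D(a,z)$. It therefore dominates a positive multiple of the distance to $D(a,z)$. By (2), $L_z$ dominates a positive multiple of the distance to $D(z)$. Since $q_zL_z\le L$, it also vanishes on $D$.

(ii) If $b\perp D$, then $|b\cdot e|\le KL(e)$ for some $K$, which we now hold fixed. Suppose $b_k$ is dominated by $K\gamma^{k-1}L$. By the Hahn–Banach theorem, a functional dominated by a sum of seminorms is a sum of functionals dominated by the summands. Hence $b_k=\sum_zq_zg^z$, with $g^z$ dominated by $K\gamma^{k-1}L_z$. Set $g_k=g^{z_k}$.

By (3), $|g_k|\le K\gamma^{k-1}$, and $|g_k\cdot e|\le K\gamma^kL(R_{a_k}e)$ on $\ker C(a_k,z_k)$. The functional $R_{a_k}e\mapsto g_k\cdot e$ is thus well defined on the image of that kernel. It extends to a vector $b_{k+1}$ dominated by $K\gamma^kL$. Then $g_k-R_{a_k}^\top b_{k+1}$ is orthogonal to the kernel, which supplies $\beta_k$.

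Conversely, take a plan, and use its $\gamma$ in (2). We claim that $|b_k\cdot e|\le K\gamma^kL^{(l)}(e)$ for all $k$, $l$ and all sequences. This is clear for $l=0$. For a decomposition as in (2), equation (4) gives
$$g_k\cdot e=g_k\cdot e_0+\sum_ab^{a}_{k+1}\cdot R_ae_a,$$
where $b^a_{k+1}$ is the value of $b_{k+1}$ when $a_k=a$. The claim for $l$ therefore yields $|g_k\cdot e|\le K\gamma^kL_{z_k}^{(l+1)}(e)$. Averaging over $z_k$ gives the claim for $l+1$. In the limit, $b$ vanishes on $\ker L\supseteq D$. ∎

**Neutrality of Fading Lies, NFL.** Write $s+e$ for $(s_i+e,s_{-i})$. A function $F$ on $S$ is *flat along* a subspace $E\subseteq\mathbb R^d$ if $F(s+e)=F(s)$ whenever $e\in E$ and both points lie in $S$. A function that is flat along several subspaces is flat along their sum, because it is locally constant on each convex slice parallel to the sum.

**Definition 4 (NFL).** A *potential* for agent $i$ is a bounded Borel function $h$ on $Z\times S$ such that
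$$\Phi(a,z,\cdot)=w(a,z,\cdot)+h(z,\cdot)-\delta P_ah\quad\text{is flat along }D(a,z)\text{ for all }a,z.\tag{5}$$
NFL holds if every agent has a potential.

If all valuations are linear and observed, $h=0$ is a potential. If there is no feedback and transitions do not depend on the allocation, NFL says that $s_i$ does not affect the differences $w(a,z,s)-w(a',z,s)$. These two extremes correspond to the results of Mezzetti and of Jehiel and Moldovanu.

**Lemma 2.** *An agent who has a potential has a smooth potential.*

*Proof.* Let $h$ be a potential and fix $z$. The functions $G_a=\delta P_ah-w(a,z,\cdot)$ are smooth. Choose a basis $(e_k)$ of $D(z)$ with each $e_k$ in some $D(a_k,z)$. By (5), $\partial_{e_k}h=\partial_{e_k}G_{a_k}$, so $h(z,\cdot)$ is continuously differentiable on slices parallel to $D(z)$.

Write $s_i=s_i^\perp+\sum_k\lambda_ke_k$, with $s_i^\perp\perp D(z)$. The segment from $s_i^\perp$ to $s_i$ lies in the ball $S_i$. Hence
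$$h^*(z,s):=h(z,s)-h(z,s_i^\perp,s_{-i})=\sum_k\lambda_k\int_0^1\partial_{e_k}G_{a_k}\big(s_i^\perp+\tau(s_i-s_i^\perp),s_{-i}\big)\,d\tau$$
is smooth. For each $z$, the difference $h-h^*$ is flat along $D(z)$, and so along $D$ by Lemma 1. It follows that $P_a(h-h^*)$ is flat along $D(a,z)$. Thus $h^*$ satisfies (5). ∎

## 3 The TRACE Mechanism under NFL

MATRIX penalizes the squared gap between an agent's two reports. TRACE instead estimates her lie from later events and penalizes the square of the estimate. The estimate must remain unbiased however she steers the later allocations.

Fix a period $t$ with task $z$ and allocation $a$, and index period $t+k$ by $k$. Let $\Pi$ be the orthogonal projection onto
$$D(a,z)^\perp=\operatorname{range}C(a,z)^\top+R_a^\top D^\perp .$$
For each $\xi$ in a fixed orthonormal basis of this space, write $\xi=C(a,z)^\top\beta_0+R_a^\top b_1$ with $b_1\perp D$. Fix a plan for $b_1$, and evaluate it along the realized tasks and allocations. Only finitely many plans are used, so they share the constants in (4).

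The designer observes two consistency errors,
$$r_k=\Big(\hat y_{j,k}-\sum_{l\in N}C_{jl}(a_k,z_k)\hat s_{l,k}\Big)_{j\ne i},\qquad \hat\varepsilon_k=\hat s_{i,k}-\mu_{a_{k-1}}(\hat s_{i,k-1}).$$
Define
$$X^\xi=\sum_{k\ge0}\beta_k\cdot r_k+\sum_{k\ge1}g_k\cdot\hat\varepsilon_k,\qquad V^\xi=\sum_{k\ge0}\beta_k^\top\operatorname{Cov}(\eta_{-i})\beta_k+\sum_{k\ge1}g_k^\top\operatorname{Cov}(\varepsilon_i)g_k,$$
and set $X_t=\sum_\xi X^\xi\xi$ and $V_t=\sum_\xi V^\xi$.

Take a smooth potential $h$, with $\Phi$ as in (5). Replacing $s_i$ by $\Pi s_i$ does not change $\Phi$. Taylor's theorem therefore gives a constant $\kappa$ such that, with $\sigma=\nabla_{s_i}\Phi(a,z,\hat s)$,
$$\Phi(a,z,\hat s)+\sigma\cdot\Pi e-\kappa|\Pi e|^2\ \le\ \Phi(a,z,\hat s+e)-|\Pi e|^2 .\tag{6}$$

**Mechanism 1 (TRACE).** In period $t$, choose a maximizer $a_t$ of (1) at the reported types, breaking ties in a fixed order. Credit agent $i$, in period $t$ money, with
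$$\sum_{j\ne i}\hat x_{j,t}(a_t)+\Phi(a_t,z_t,\hat s_t)+\sigma_t\cdot X_t-\kappa\big(|X_t|^2-V_t\big).\tag{7}$$
The credit is paid in instalments. In period $t$, pay (7) with the series cut off at $k=0$. In period $t+k$, pay $\delta^{-k}$ times the change in (7) caused by adding the terms of index $k$.

### 3.1 Efficiency and incentive compatibility

**Lemma 3.** *Suppose the other agents are truthful from period $t+l$ on, and let $e_k$ be agent $i$'s lie in period $t+k$.*

*(i) Let $l=0$, and condition on everything up to the allocation in period $t$. Under any later strategy, $\mathbb EX_t=\Pi e_0$ and $\mathbb E[|X_t|^2-V_t]\ge|\Pi e_0|^2$. Both expectations vanish if she is truthful from period $t$ on.*

*(ii) Let $l\ge1$, and condition on any history and on the task and types of period $t+l$. Then $\mathbb EX_t$ does not depend on her strategy from that period on, and truthful reporting minimizes $\mathbb E[|X_t|^2-V_t]$.*

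*Proof.* Fix $\xi$, and write $g_0=\xi$ and $R_k=R_{a_k}$. For $k\ge l$ we have $r_k=C(a_k,z_k)e_k+\eta_{-i,k}$. By (4),
$$\beta_k\cdot r_k=g_k\cdot e_k-b_{k+1}\cdot R_ke_k+\beta_k\cdot\eta_{-i,k}.$$
For $k>l$ we also have $\hat\varepsilon_k=\varepsilon_{i,k}+R_{k-1}e_{k-1}-e_k$. Summing gives
$$X^\xi=X^\circ+\sum_{k>l}(g_k-b_k)\cdot R_{k-1}e_{k-1}+\sum_{k>l}g_k\cdot\varepsilon_{i,k}+\sum_{k\ge l}\beta_k\cdot\eta_{-i,k}.$$
If $l=0$, then $X^\circ=\xi\cdot e_0$. If $l\ge1$, then $X^\circ$ consists of the terms of index below $l$, together with
$$g_l\cdot(\hat\varepsilon_l+e_l)=g_l\cdot\big(s_{i,l}-\mu_{a_{l-1}}(\hat s_{i,l-1})\big).$$
In both cases $X^\circ$ is fixed by the conditioning.

Within each period, reveal the task, then the shocks and tastes, then the reports and allocation, and then the noise. By (4), the terms of the three sums are martingale differences in this order. They are bounded by $K\gamma^k$. Hence $\mathbb EX^\xi=X^\circ$, and orthogonality gives
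$$\mathbb E\big[(X^\xi)^2-V^\xi\big]=(X^\circ)^2-V^\circ+\sum_{k>l}\mathbb E\big((g_k-b_k)\cdot R_{k-1}e_{k-1}\big)^2 .$$
Here $V^\circ$ collects the terms of $V^\xi$ that involve $\beta_k$ with $k<l$, or $g_k$ with $1\le k\le l$. It is fixed by the conditioning, and it is zero when $l=0$. The last sum is non-negative and vanishes under truthful reporting. Summing over $\xi$ proves both claims. ∎

**Theorem 1.** *Under LMS, PLF and NFL, TRACE is tempered, EFF and w.p. EPIC. Agent $i$'s utility in period 0 is $W+h$, where $h$ is her potential. A lie $e$ that results in allocation $a$ on task $z$ costs her at least the squared distance from $e$ to $D(a,z)$.*

*Proof.* EFF holds by construction. Adding the terms of index $k$ changes (7) by at most $K\gamma^k$. Therefore
$$\delta^\tau|p_{i,\tau}|\le\delta^\tau m_\tau+K\sum_{t\le\tau}\delta^t\gamma^{\tau-t},$$
and the mechanism is tempered.

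Fix a history ending before period $\tau$ and the current task and types, and let the others be truthful from then on. By Lemma 3(ii), truthful reporting maximizes the expected value of the instalments outstanding from periods $t<\tau$.

For $t\ge\tau$, Lemma 3(i) and (6) show that the conditional expectation of (7) is at most
$$\sum_{j\ne i}x_{j,t}(a_t)+\Phi(a_t,z_t,s_t)-|\Pi(s_{i,t}-\hat s_{i,t})|^2,$$
with equality under truthful reporting. Add her own valuations and take the expected discounted sum. The terms $h-\delta P_ah$ in $\Phi$ telescope. Apart from the outstanding instalments, her utility is thus at most
$$h(z_\tau,s_\tau)+\mathbb E\sum_{t\ge\tau}\delta^{t-\tau}\Big[\sum_j\big(v_j(a_t,z_t,s_t)+x_{j,t}(a_t)\big)-|\Pi(s_{i,t}-\hat s_{i,t})|^2\Big].$$
The expected discounted valuations are at most $W(z_\tau,\theta_\tau)$. Truthful reporting attains every bound and incurs no squared term. This proves the remaining claims. ∎

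As in Mezzetti's mechanism, an agent's feedback report does not affect her own utility. If $\eta=0$, we may also charge the penalty $|\hat y_i-\sum_kC_{ik}\hat s_k|^2$ used in MATRIX. It vanishes under truthful play, and it makes a false feedback report strictly costly after a truthful first stage.

### 3.2 Why no mechanism works without NFL

**Theorem 2.** *Under LMS and PLF, a tempered, EFF and w.p. EPIC mechanism exists if and only if NFL holds.*

*Proof.* Sufficiency is Theorem 1. For necessity, take such a mechanism and an agent $i$, and let $u^H=U_i^H-W$ be her *excess utility*. We may assume $\gamma\ge\delta$ in Definition 1.

*Step 1: $u^H$ does not depend on $x_i$.* This is the argument of Green, Laffont and Holmström. Hold everything else fixed, and let $a$ be the allocation at the taste $x_i$. The current taste affects neither feedback nor future types. So incentive compatibility gives
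$$U_i^H(x_i')\ge U_i^H(x_i)+x_i'(a)-x_i(a)\quad\text{for all }x_i'.$$
By EFF, $W$ satisfies the same inequality. The two functions are therefore convex and Lipschitz, with a common subgradient at every point. Their derivatives agree almost everywhere on each segment, so they differ by a constant. Evaluating at $x_i=0$ and using Definition 1, we obtain in period $t$
$$|u^H|\le K(\gamma/\delta)^tm_t.\tag{8}$$

*Step 2: hidden lies.* Fix $H,z,x_{-i}$ and $a$. Let $x_i$ equal $K+\sum_{j\ne i}|x_j|$ at $a$ and zero elsewhere. For large $K$, this makes $a$ the unique efficient allocation at every $s$. We say that this taste *forces* $a$.

Let $e\in\ker C(a,z)$. An agent with this taste and signal $s_i+e$ can report $s_i$, then report $y_i-C_{ii}(a,z)e$, and be truthful afterwards. All reports in the current period are then distributed as under truthful play at $s$.

Let $u^+$ be the next period's excess utility after these reports, averaged over the current noise and the next tastes. It is a bounded function on $Z\times S$, determined by the reported $s$. The deviation is unprofitable, and $a$ attains (1) at both $s$ and $s+e$. Subtracting (1) from the incentive constraint gives
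$$\big(u^H+w(a,z,\cdot)-\delta P_au^+\big)(s+e)\ \ge\ \big(u^H+w(a,z,\cdot)-\delta P_au^+\big)(s).\tag{9}$$

*Step 3: comparing two mechanisms.* Take any two tempered, EFF and w.p. EPIC mechanisms. Let $h$ and $h'$ be their initial excess utilities, averaged over tastes. We show that
$$P_a(h-h')\text{ is flat along }\{e:R_ae\in D\}\text{ for every }a.\tag{10}$$

Fix $a_0$ and $s_0$, and number the periods of both mechanisms $k=1,2,\dots$. Given a sequence $z_1,a_1,z_2,a_2,\dots$, feed both mechanisms the same truthful reports, generated as follows. The task in period $k$ is $z_k$. The profile $s_k$ is drawn from $s_{k-1}$ under $a_{k-1}$. The noise and the others' tastes are drawn from their distributions, and agent $i$'s taste forces $a_k$.

Let $u_k$ be the first mechanism's excess utility in period $k$, regarded as a function of agent $i$'s current signal. Define
$$G_k=\nabla_\nu\int_{S_i}u_k(s')f(s'-\nu)\,ds'\quad\text{at }\nu=\mu_{a_{k-1}}(s_{i,k-1}).$$
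By (8), $|G_k|\le K(\gamma/\delta)^km_k$. Define $G_k'$ in the same way for the second mechanism.

Take $e\in\ker C(a_k,z_k)$, and condition on the past and on the others' current types. The signal $s_{i,k}$ then ranges over a compact subset of $S_i$, so (9) applies to $\tau e$ for all small $|\tau|$. Averaging its left side over $\varepsilon_{i,k}$ gives a differentiable function of $\tau$ with a minimum at zero. Setting the derivative to zero and taking expectations, we get
$$\mathbb E[G_k]\cdot e+\mathbb E[\partial_ew(a_k,z_k,s_k)]=\delta\sum_{z_{k+1}}q_{z_{k+1}}\mathbb E[G_{k+1}]\cdot R_{a_k}e .$$
Differentiation under the integrals is justified by (8) and the smoothness of $f$ and $w$.

The second mechanism satisfies the same identity, with the same term in $w$. Put $g_k=\delta^k\mathbb E[G_k-G_k']$ and $b_k=\sum_{z_k}q_{z_k}g_k$. Subtracting the identities shows that $g_k-R_{a_k}^\top b_{k+1}$ is orthogonal to $\ker C(a_k,z_k)$. The vector $g_k$ depends on the sequence only up to $z_k$. It decays geometrically, since $\mathbb Em_k=O(k)$.

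We have thus built a plan for $b_1$, and Lemma 1 gives $b_1\perp D$. Finally,
$$\partial_eP_{a_0}(h-h')(s_0)=\delta^{-1}b_1\cdot R_{a_0}e .$$
As $a_0$ and $s_0$ were arbitrary, (10) follows.

*Step 4: conclusion.* The continuation of a mechanism after any fixed history is again tempered, EFF and w.p. EPIC. So $u^+$ is an average of functions to which (10) applies. For $e\in D(a,z)$ we may therefore replace $u^+$ by $h'$ in (9). The function $h'$ does not depend on the report, so exchanging $s$ and $s+e$ turns the inequality into an equality. Hence, for all $H$ and $x_{-i}$,
$$u^H+w(a,z,\cdot)-\delta P_ah'\quad\text{is flat along }D(a,z).\tag{11}$$
Take the two mechanisms to be the same, let $H$ be empty, and average over $x_{-i}$. This shows that $h$ is a potential. ∎

### 3.3 Ex-post individual rationality

Outstanding instalments can be negative. A refundable deposit keeps the agents from leaving.

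**Proposition 1.** *A tempered mechanism can be modified so that it remains tempered and $U_i^H\ge0$ in all periods $t\ge1$, with no change in allocations, incentives or period 0 utilities. In particular, under NFL, TRACE can be made w.p. EPIR.*

*Proof.* Valuations are bounded below. By Definition 1, with $\gamma\ge\delta$, utilities in period $t\ge1$ are at least $-B_t$, where $B_t=K(\gamma/\delta)^tm_t$ for a suitable $K$. Put $B_0=0$, and add $B_t-\delta\mathbb E_tB_{t+1}$ to $p_{i,t}$. The expectation is over the others' next tastes.

These additions are tempered and do not depend on agent $i$'s reports. They telescope, raising her period $t$ utility by exactly $B_t$. For the last claim, note that $W+h$ is bounded below, and that adding a constant to a potential gives a potential. ∎

### 3.4 Characterization of the efficient mechanisms

Call a Borel function $\varphi(z,s,x_{-i})$ *regular* if there is a constant $K$ such that, with $m_0=1+\sum_{j\ne i}|x_j|$:

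- $|\varphi|\le Km_0$;
- $\varphi$ is $Km_0$-Lipschitz in $s_i$;
- $\varphi+Km_0|s_i|^2$ is convex in $s_i$.

Every smooth function of $(z,s)$ is regular.

**Theorem 3.** *Assume LMS, PLF and NFL, and fix smooth potentials $h_i$.*

*(a) In every tempered, EFF and w.p. EPIC mechanism, after every history,*
$$U_i^H=W+h_i+\varphi_i^H,$$
*where $\varphi_i^H$ does not depend on $x_i$ and is flat along $D_i(z)$.*

*(b) Given any regular functions $\varphi_i$ that are flat along $D_i(z)$, some such mechanism has period 0 utilities $W+h_i+\varphi_i$. It can be taken w.p. EPIR if these utilities are non-negative.*

*(c) If $\eta$ has a smooth density, then (b) lists all attainable period 0 utilities.*

*In particular, for any noise distribution allowed by PLF, agent $i$'s utility is unique up to a term independent of her current type if and only if $D_i(z)=\mathbb R^{d_i}$ for every $z$.*

*Proof.* (a) Apply (11) with TRACE as the second mechanism, so that $h'=h_i$. Subtracting (5) shows that $u^H-h_i$ is flat along every $D(a,z)$, and hence along $D(z)$. Independence of $x_i$ is Step 1 above.

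(b) In period 0 only, replace $\Phi$ by $\Phi+\varphi_i$. This function is flat along $D(a,z)$. Use the least-norm subgradient of $\varphi_i+Km_0|s_i|^2$ at $\Pi\hat s_i$, which is a Borel choice. It gives (6) with a slope $\sigma$ and a coefficient $\kappa$ of order $m_0$. The proof of Theorem 1 now applies, with $\varphi_i$ added to the period 0 utility. Proposition 1 gives EPIR.

(c) In period 0, fix $z$ and $\theta_{-i}$, and force some allocation $a$. Let an agent with signal $s_i+e$ report $s_i$ and be truthful otherwise. Her utility minus $W$ is
$$\psi(e)=-w(a,z,s+e)-\sum_{j\ne i}x_j(a)+\mathbb E\big[p_{i,0}+\delta u^{H_1}\big],$$
where $H_1$ is the next history. In the expectation, $e$ only shifts the smooth densities of the feedback and of the next signal. By (8), the first two derivatives of $\psi$ are bounded by $Km_0$.

Incentive compatibility gives $u(s+e)\ge\psi(e)$, with equality at $e=0$. So $u$ is supported from below, at every point, by a paraboloid whose slope and curvature are at most $Km_0$. Together with (8), this makes $u$ regular, and hence $u-h_i$ regular.

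The last claim follows from (a) if every $D_i(z)$ is the whole space. Otherwise, apply (b) to a function that, for some $z$, is linear and nonzero in $s_i$ and vanishes on $D_i(z)$. ∎

## 4 Discussions on Which Lies Fade

### 4.1 A sharp persistence threshold

Suppose the others observe a single number, so that $C(a,z)=c(a,z)^\top$. This feedback is in *general position* if any $d$ of the vectors $c(a,z)$ are linearly independent.

Assume $|A|\ge2$ and $d\ge2$. The hyperplanes $c(a,z)^\perp$ of each task then span $\mathbb R^d$, so
$$\ell_z(e)=\min\Big\{\sum_a|e_a|\ :\ \sum_ae_a=e,\ e_a\perp c(a,z)\Big\}$$
is a norm. Let $\lambda_-$ and $\lambda_+$ be the minimum and maximum of $\sum_zq_z\ell_z$ on the unit sphere.

**Theorem 4.** *Let $|A|\ge2$ and $|Z|\ge d\ge2$. Let the feedback be scalar and in general position, and let $R_a=\rho I$ for all $a$, with $0<\rho<1$. There is a number $\rho^*$, depending only on the vectors $c(a,z)$ and the probabilities $q_z$, such that*
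$$D=\{0\}\ \text{ if }\rho>\rho^*,\qquad D=\mathbb R^d\ \text{ if }\rho\le\rho^*.$$
*Moreover, $0<1/\lambda_+\le\rho^*\le1/\lambda_-<1$.*

*Proof.* The seminorm $L$ depends on $\gamma$ and $\rho$ only through $\alpha=\gamma\rho\in(0,1)$, and it increases with $\alpha$.

We first show that $E=\ker L$ is either $\{0\}$ or $\mathbb R^d$. Suppose not, so that $p=\dim E^\perp$ satisfies $1\le p<d$. Let $Z_0$ be the set of tasks for which all the vectors $c(a,z)$ lie in $E^\perp$. By general position, at most $p$ of the vectors lie there. Hence $2|Z_0|\le p$, and so $|Z_0|<p$. Fix an allocation $a'$, and choose a nonzero $e\in E^\perp$ orthogonal to $c(a',z)$ for every $z\in Z_0$.

For $z\in Z_0$, (3) gives $L_z(e)\le\alpha L(e)$. For $z\notin Z_0$, some $c(a,z)$ is not orthogonal to $E$, so there is $e'\in E$ with $e-e'\perp c(a,z)$. Since $L_z$ and $L$ vanish on $E$, we again get $L_z(e)\le\alpha L(e)$. Averaging over $z$ gives $L(e)\le\alpha L(e)$. Thus $e\in E$, a contradiction.

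Let $\rho^*$ be the supremum of the values $\alpha$ for which $L=0$. Since $D$ is the intersection of the kernels over $\alpha<\rho$, the two cases follow.

For the lower bound, let $M$ be the maximum of $L$ on the unit sphere. Taking $e_0=0$ in (2) gives $M\le\alpha\lambda_+M$. So $L=0$ when $\alpha<1/\lambda_+$.

For the upper bound, suppose $\alpha\lambda_-\ge1$. Choose $\epsilon\in(0,1]$ with $\epsilon\ell_z\le|\cdot|$ for all $z$. If $L^{(l)}\ge\epsilon|\cdot|$, every decomposition in (2) costs at least
$$\alpha\epsilon\Big(\ell_z(e_0)+\sum_a|e_a|\Big)\ge\alpha\epsilon\,\ell_z(e).$$
Hence $L^{(l+1)}\ge\epsilon|\cdot|$, and by induction $L$ is a norm.

It remains to show that $\lambda_->1$. We have $\ell_z(e)\ge|e|$. Equality for $e\ne0$ requires all the pieces $e_a$ to be multiples of $e$, so that $e\perp c(a,z)$ for some $a$. This cannot hold for all $z$, since $e$ would then be orthogonal to $d$ independent vectors. Compactness of the sphere completes the proof. ∎

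Let $W_{-i}(z,s,x_{-i})$ be the largest expected discounted valuation of the agents other than $i$, when all signals are known. If signals were public, the dynamic pivot mechanism would give agent $i$ the utility $W-W_{-i}$.

**Corollary 1.** *Assume LMS and PLF.*

*(a) Suppose that for each agent, some row of $C$ satisfies the hypotheses of Theorem 4 with $\rho>\rho^*$. Then for all smooth valuations there is a tempered, EFF, w.p. EPIC and w.p. EPIR mechanism in which every false signal report is strictly unprofitable. If valuations are non-negative, then for any $\epsilon>0$ its period 0 utilities can be placed between $W-W_{-i}$ and $W-W_{-i}+\epsilon$.*

*(b) Suppose transitions do not depend on the allocation, and for some agent $i$ the matrix $C$ is a single row as in Theorem 4, with $\rho\le\rho^*$. Then a tempered, EFF and w.p. EPIC mechanism exists only if*
$$\nabla_{s_i}\big(w(a,z,s)-w(a',z,s)\big)\in\operatorname{span}\{c(a,z),c(a',z)\}\quad\text{for all }a,a',z,s.\tag{12}$$
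*For $d\ge3$, this fails for almost every linear $w$.*

*Proof.* (a) Additional rows shrink the kernels in (2), and so can only increase $L$. Thus $D=\{0\}$ and $D(a,z)=\{0\}$, and $h=0$ is a potential. Theorem 1 and Proposition 1 give the first claim.

For the second, write $W_{-i}=\max_aQ_a$ as in (1). Each $Q_a$ is smooth in $s$, with derivatives independent of the tastes. With $\tau=\epsilon/\log|A|$, the function
$$\varphi_i=\epsilon-\tau\log\sum_a\exp(Q_a/\tau)$$
is regular, and it lies between $-W_{-i}$ and $-W_{-i}+\epsilon$. Since $W\ge W_{-i}$, Theorem 3(b) applies. Its construction preserves (6), and hence strictness.

(b) Here $D(a,z)=c(a,z)^\perp$. Subtract (5) for $a'$ from (5) for $a$. The terms in $h$ cancel, so $w(a,z,\cdot)-w(a',z,\cdot)$ is flat along the intersection of the two hyperplanes. This is (12). ∎

Part (a) needs the infinite horizon. In the last period of a finite horizon, (9) holds with $u^+=0$. This makes (12) necessary however persistent the signals are.

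If $\delta\rho>\rho^*$, payments need not grow at all. We can then take $\gamma<\delta$ in Lemma 1, and the payments of Mechanism 1, other than $\sum_{j\ne i}\hat x_j(a)$, are uniformly bounded.

**Example.** Let $|A|=2$ and $d\ge3$, and let the tasks be equally likely. Draw the two vectors of each task as an independent, uniformly random orthonormal pair. General position holds almost surely, since each relevant determinant is a nonzero analytic function on a connected manifold.

Let $\zeta_1,\zeta_2$ be the coordinates of a unit vector $e$ along the pair of task $z$. Each coordinate must be carried by a different piece of $e$, and the remainder can be divided freely. Therefore
$$\ell_z(e)=\sqrt{(|\zeta_1|+|\zeta_2|)^2+1-\zeta_1^2-\zeta_2^2}=\sqrt{1+2|\zeta_1\zeta_2|}.$$
By the uniform law of large numbers, both $\lambda_\pm$ converge almost surely to the mean of this quantity as $|Z|\to\infty$. Since $\mathbb E|\zeta_1\zeta_2|=2/(\pi d)$ and $\mathbb E\zeta_1^2\zeta_2^2=1/(d(d+2))$,
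$$\rho^*\ \longrightarrow\ \Big(\mathbb E\sqrt{1+2|\zeta_1\zeta_2|}\Big)^{-1}=1-\frac{2}{\pi d}+O(d^{-2}).$$
For large $d$, one number per period thus verifies the whole signal exactly when its lifetime $1/(1-\rho)$ exceeds about $\pi d/2$ periods.

### 4.2 Subset allocations and peer influenced valuations

Nath et al. take $A=2^N$, and let only the selected agents influence valuations. We impose the informational part of their assumption: if $i\notin a$, then $s_i$ affects neither the valuations nor the feedback of the others under $a$. Unlike in their model, tastes remain unrestricted for unselected agents.

**Theorem 5.** *Under LMS, PLF and this assumption, a tempered, EFF and w.p. EPIC mechanism exists if and only if, for every agent and all $a,z$, the function $w(a,z,\cdot)$ is flat along $\ker C(a,z)$. In every such mechanism, $U_i^H-W$ is independent of agent $i$'s current type.*

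*Proof.* The empty allocation hides every lie, so (3) gives $L(e)\le\gamma L(R_\emptyset e)$. Since $\|R_\emptyset\|\le1$, we get $L=0$. Hence $D(a,z)=\ker C(a,z)$ and $D(z)=\mathbb R^d$.

Let $h$ be a potential. By (5) at $a=\emptyset$, the function $h-\delta P_\emptyset h$ does not depend on $s_i$. Let $\omega$ be the supremum, over $z$ and $s_{-i}$, of the oscillation of $h$ in $s_i$. Then $\omega\le\delta\omega$, so $h$ does not depend on $s_i$. Neither does $P_ah$, and (5) reduces to the stated condition. Conversely, under that condition $h=0$ is a potential. Theorems 2 and 3(a) complete the proof. ∎

MATRIX gives agent $i$ the welfare $W$ minus a function of the others' types. In this domain every efficient truthful mechanism has utilities of that form, and persistence cannot substitute for missing feedback. An agent can always conceal a lie by staying out.

## 5 Conclusions and Future Work

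For linear Markov signals, linear feedback, unrestricted tastes and tempered payments, we have determined when efficiency can be implemented and when utilities are unique. Both answers depend on the lies that can be hidden until they fade. If unselected agents influence nobody, every lie fades, and MATRIX is essentially the only solution. Under the conditions of Theorem 4, enough persistence leaves no such lie, and very little feedback is needed.

Several questions remain. Our estimator relies on linearity and on known noise covariances, and we do not know its counterpart for nonlinear feedback. The necessity results require exact efficiency and incentive compatibility after every history. It would be useful to quantify the welfare that must be lost below the threshold when payments are capped. Finally, TRACE does not balance the budget, and we do not know which feedback structures allow this.
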